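# Egonets Bracket the Stochastic SIS Epidemic Threshold on Every Connected Undirected Network of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Egocentric views of a network, or egonets, are known to constrain its largest adjacency eigenvalue, which is a proxy for the epidemic threshold. We prove that they constrain the threshold of the exact stochastic SIS process, also called the contact process. We consider connected undirected networks with bounded degrees and with edge weights bounded above and below. To each node we assign a local threshold computed from its egonet of radius $r$. On an infinite network, the epidemic threshold lies between the infimum and the supremum of the local thresholds, up to an error $O((\log r)^{-1/10})$ that is uniform over networks. As $r$ grows, the two endpoints converge to the thresholds for uniform exponential extinction and for uniform survival. On a finite network of any size, an infection dies out exponentially fast below this interval. Above it, an infection started at any node reaches any prescribed node with probability bounded away from zero. No vertex symmetry, expansion, growth condition or random graph model is assumed.

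## I. Introduction

A virus that spreads along the edges of a large network, and from which nodes recover without immunity, either disappears quickly or becomes endemic. The infection rate that separates these behaviors is the epidemic threshold. Since a large network can rarely be observed in full, one would like to locate the threshold from local observations.

Preciado, Draief and Jadbabaie [1] posed this problem for observations consisting of egonets. Using spectral moments and convex optimization, they found an interval that must contain the largest adjacency eigenvalue $\rho$. The link to epidemics is that the infection dies out quickly when the ratio of infection rate to recovery rate is below $1/\rho$ [2]. This condition is only sufficient. On the infinite path, for instance, $1/\rho=1/2$ while the threshold exceeds $1$ [3]. Thus even the exact value of $\rho$ leaves the original question unanswered.

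The difficult part is to certify survival. An egonet shows what the infection does for a bounded time. Beyond it, the network may branch, close into cycles, or narrow into bottlenecks, and it may do so differently at every place and scale.

We show that none of this can stop an infection that does well in every egonet, once the infection rate is raised slightly. The network must be connected and undirected, with bounded degrees and with weights bounded above and below. Together with an easier extinction criterion, this gives an interval, computed from egonets alone, that contains the true threshold. Its error term depends on neither the size nor the global shape of the network. When all radius-$r$ egonets are isomorphic, the interval has length $O((\log r)^{-1/10})$.

The proof uses two symmetries that every undirected network has: translation and reversal of time. We use them to show that the infection need not rely on any small set of nodes. It then has so many ways to survive that extinction at the next time scale is very unlikely, and the argument can be iterated.

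Section II introduces the model and discusses earlier work. Section III states and proves the main theorem. Section IV gives examples, and Section V concludes. An influence inequality is proved in the Appendix.

## II. Notation & Preliminaries

Fix an integer $\Delta\ge2$. Let $\mathfrak N_\Delta$ be the class of connected undirected weighted graphs $\mathcal H=(\mathcal V,\mathcal E,\mathcal W)$, finite or infinite, with at least two nodes, degrees at most $\Delta$, and weights $w_{ij}=w_{ji}\in[1/\Delta,1]$. Distances are counted in hops, and $D\le\infty$ is the diameter. The *egonet* $\mathcal H_{i,r}$ is the weighted graph induced by the nodes within distance $r$ of $i$, rooted at $i$.

The letters $c,C$ denote positive constants that depend only on $\Delta$ and may change from line to line. The meaning of "large" also depends only on $\Delta$.

### A. The Stochastic Spreading Model

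In the SIS process with rate $\lambda$, an infected node $i$ recovers at rate $1$ and infects each neighbor $j$ at rate $\lambda w_{ij}$. We write $\xi^S_t$ for the infected set at time $t$ when the finite set $S$ is infected initially, $\tau_S$ for the extinction time, and $\mathbb P_\lambda$ for the law.

We use the graphical construction [3]. Every node has a Poisson clock producing *recovery marks*, and every ordered pair of neighbors has one producing *arrows*. Both kinds of points are called *marks*. An *infection path* is a right-continuous, piecewise constant map $\gamma:[u,v]\to\mathcal V$ that jumps only along arrows and meets no recovery mark during $(u,v]$. We write $(x,u)\to(y,v)$ if such a path joins these points. Then $\xi_t^S$ is the set of nodes reached at time $t$ from $S\times\{0\}$.

An event is *increasing* if it is preserved by adding arrows and deleting recovery marks. We use three standard facts.

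- **(G1)** The law of the marks is invariant under time shifts. Since $w_{ij}=w_{ji}$, it is also invariant under reversing time and all arrows.
- **(G2)** Increasing events are positively correlated (Harris' inequality).
- **(G3)** If arrow rates are at most $\beta$, the probability that some infection path from a given point makes $k$ jumps within time $t$ is at most $(\beta\Delta t)^k/k!$.

On an infinite network, put $\theta_i(\lambda)=\mathbb P_\lambda(\tau_i=\infty)$. By (G1), this is also the steady-state probability that $i$ is infected when all nodes are infected initially. Define

$$
\begin{aligned}
\lambda_-&=\sup\{\lambda:\ \sup\nolimits_i\mathbb E_\lambda|\xi^i_t|\text{ decays exponentially in }t\},\\
\lambda_c&=\inf\{\lambda:\ \theta_i(\lambda)>0\},\\
\lambda_+&=\inf\{\lambda:\ \inf\nolimits_i\theta_i(\lambda)>0\}.
\end{aligned}
$$

The *epidemic threshold* $\lambda_c$ does not depend on $i$. Every node is the endpoint of a ray, and the process on an unweighted ray survives at rates above $2$ [4], [5]. Hence $\lambda_-\le\lambda_c\le\lambda_+\le2\Delta$.

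### B. Earlier Local Characterizations of the Threshold

Bezuidenhout and Grimmett [6] gave a finite-size criterion for survival on $\mathbb Z^d$, using the symmetries of the lattice. Aizenman and Jung [7] proved exponential decay below $\lambda_c$ on vertex-transitive graphs. On random regular graphs, the threshold is that of the regular tree [8], [9]. On configuration models, the threshold for exponentially long survival is that of the limiting tree, by work of Nam, Nguyen and Sly [10] and of Jahnel, Lüchtrath and Mönch [11].

For general locally convergent sparse graphs with an extremal limit, [11] proves the extinction half of such a statement and identifies the survival half as the main difficulty. On arbitrary connected graphs of bounded degree, long survival is known above the threshold of $\mathbb Z$ [12]. That condition makes no use of the egonets.

For percolation on transitive graphs that are not one-dimensional, Easo and Hutchcroft [13] proved Schramm's conjecture that the critical probability is determined locally. We borrow their plan of raising the parameter by summable amounts over a sequence of scales, and of chaining connections with a sharp-threshold inequality.

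We also use several other known ideas. Estimating a derivative by conditioning on a cluster comes from Duminil-Copin and Tassion [14]. Counting the contacts of an independent configuration with that cluster, and working at points between two sets, both appear in [15]. Our sharp-threshold estimates rest on Talagrand's inequality [16] and on the principle that symmetry makes influences small [17]. Van den Berg [18] earlier applied such inequalities to the contact process on $\mathbb Z^2$, by discretizing time.

## III. Threshold Analysis from Egonets

**Problem 1.** Given the radius-$r$ egonets of a network in $\mathfrak N_\Delta$, find an interval that contains its SIS epidemic threshold.

**Definition III.1.** Let $\vartheta_{i,r}(\lambda)$ be the probability that the SIS process on $\mathcal H_{i,r}$, started from $i$, is alive at time $\sqrt r$. The *local threshold* of $i$ is
$$\lambda_{i,r}=\inf\{\lambda:\ \vartheta_{i,r}(\lambda)\ge1/\log r\}.$$
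We put $\underline\lambda_r=\inf_i\lambda_{i,r}$ and $\overline\lambda_r=\sup_i\lambda_{i,r}$.

The function $\vartheta_{i,r}$ is continuous and nondecreasing. At $\lambda=1/(2\Delta)$ we have $\mathbb E_\lambda|\xi_t^i|\le e^{-t/2}$, so $\lambda_{i,r}\ge1/(2\Delta)$ for large $r$. By (G3), for large $r$ and $\lambda\le4\Delta$,
$$0\le\mathbb P_\lambda(\tau_i>\sqrt r)-\vartheta_{i,r}(\lambda)\le r^{-\log r}.\tag{1}$$

**Theorem III.1.** *There are $C_0$ and $r_0$, depending only on $\Delta$, with the following property. Let $r\ge r_0$, $\varepsilon_r=C_0(\log r)^{-1/10}$, $\mathcal H\in\mathfrak N_\Delta$ and $0<\lambda\le3\Delta$.*

*(a) If $\lambda\le\underline\lambda_r-\varepsilon_r$, then $\mathbb E_\lambda|\xi_t^S|\le C_r|S|e^{-t/C_r}$ for all $S$ and $t$, where $C_r$ depends only on $r$ and $\Delta$.*

*(b) If $\lambda\ge\overline\lambda_r+\varepsilon_r$ and $\mathcal H$ is infinite, then for every node $i$,*
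$$|\theta_i(\lambda)-\vartheta_{i,r}(\lambda)|\le r^{-\log r}.$$

*(c) If $\lambda\ge\overline\lambda_r+\varepsilon_r$ and $\mathcal H$ is finite, then for all nodes $i,j$,*
$$\mathbb P_\lambda(j\in\xi^i_t\text{ for some }t)\ge\vartheta_{i,r}(\lambda)-r^{-\log r}.$$
*If also $D\ge r$, the same lower bound holds for $\mathbb P_\lambda(\tau_i>D^{\log D})$.*

In (b) and (c) we have $\vartheta_{i,r}(\lambda)-r^{-\log r}\ge1/(2\log r)$, whatever the size of the network. The theorem solves Problem 1 as follows.

**Corollary III.2.** *For every infinite $\mathcal H\in\mathfrak N_\Delta$ and every $r\ge r_0$,*
$$\underline\lambda_r-\varepsilon_r\le\lambda_-\le\lambda_c\le\lambda_+\le\overline\lambda_r+\varepsilon_r.$$
*Moreover, $\underline\lambda_r\to\lambda_-$ and $\overline\lambda_r\to\lambda_+$ as $r\to\infty$.*

*Proof.* The inequalities follow from (a), (b) and $\lambda_+\le2\Delta$. If $\lambda<\lambda_-$, then $\sup_i\vartheta_{i,r}(\lambda)$ decays exponentially in $\sqrt r$, so eventually $\underline\lambda_r\ge\lambda$. If $\lambda_+<\lambda\le3\Delta$, then $\inf_i\vartheta_{i,r}(\lambda)$ stays bounded away from zero by (1), so eventually $\overline\lambda_r\le\lambda$. ∎

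Part (a) is in the spirit of known subcritical estimates and is proved first. The other subsections prove (b) and (c).

### A. Extinction Below the Local Thresholds

*Proof of Theorem III.1(a).* Put $\lambda'=\lambda+\varepsilon_r$ and $\alpha=8/\log r$. For large $r$ we have $e^{2\alpha}\lambda\le\lambda'\le4\Delta$. By (1), $\mathbb P_{\lambda'}(\tau_i>\sqrt r)\le2/\log r$ for all $i$. This bound passes to subnetworks. By exhaustion, it suffices to prove (a) on each finite induced subnetwork.

On such a subnetwork, let $\mathcal L_\lambda$ be the generator and put
$$U(S)=\mathbb E_\lambda\int_0^\infty|\xi^S_t|\,dt,\qquad\chi=\max_iU(\{i\}).$$
Then $\mathcal L_\lambda U(S)=-|S|$. Since $\xi^{S\cup\{x\}}_t=\xi_t^S\cup\xi_t^x$, adding a node to $S$ increases $U$ by an amount in $[0,\chi]$.

Let $\phi=\exp(-\alpha U/\chi)$ and $h=\alpha e^\alpha/\chi$. For $0\le v\le\alpha$ we have $e^v-1\le e^\alpha v$ and $1-e^{-v}\ge e^{-\alpha}v$. Applying these bounds to recoveries and infections respectively gives
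$$\mathcal L_{\lambda'}\phi(S)\le-h\,\phi(S)\,\mathcal L_\lambda U(S)=h|S|\phi(S).$$
So $\phi(\xi_t)\exp(-h\int_0^t|\xi_u|du)$ is a supermartingale at rate $\lambda'$. Starting it from a node that attains $\chi$, we obtain
$$\frac\alpha2\le1-e^{-\alpha}\le\mathbb E_{\lambda'}\Big[1-e^{-h\int_0^\infty|\xi_u|du}\Big]\le\frac\alpha4+h\sqrt r\,e^{4\Delta^2\sqrt r}.$$
Therefore $\chi\le C_r:=8\sqrt r\,e^{4\Delta^2\sqrt r}$. Finally, $|S|\le U(S)\le\chi|S|$, so $\mathcal L_\lambda U\le-U/\chi$. This gives $\mathbb E_\lambda|\xi_t^S|\le\chi|S|e^{-t/\chi}$. ∎

### B. Sharp Thresholds for Infection Paths

Fix $\lambda\in[1/(2\Delta),3\Delta]$ and a small constant $a=a(\Delta)$. For $s\in[0,1]$, let $P_s$ be the graphical construction with
$$\text{arrow rates }a\lambda e^{s-1}w_{xy}\qquad\text{and}\qquad\text{recovery rate }ae^{1-s}.$$
Thus $P_1$ describes the process with rate $\lambda$ slowed down by the factor $a$. Increasing events become more likely as $s$ grows. All values of this parameter that appear below are assumed to lie in $[0,1]$. We take $a$ so small that all rates are at most $1/10$, and that the bound in (G3) for $k$ jumps in time $k$ is at most $e^{-k}$.

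A *slot* is an interval $[k,k+1)$ with $k\in\mathbb Z$. A *cell* is a node together with a slot, and a *block* is a clock together with a slot. A mark lies in the cell of its node, where the node of an arrow is its tail.

A mark is *pivotal* for an event $E$ if deleting it changes $1_E$. Let $n_{\mathsf b}$ be the number of marks in block $\mathsf b$. Its *influence* $I_{\mathsf b}$ is the expected number of pivotal marks in it. For an increasing event depending on finitely many blocks, differentiating the Poisson weights and applying the Mecke equation [19] give
$$\frac d{ds}P_s(E)=\sum_{\mathsf b}I_{\mathsf b},\qquad I_{\mathsf b}=|\operatorname{Cov}(1_E,n_{\mathsf b})|.\tag{2}$$

We need an influence inequality that allows a second, frozen configuration. Consider a finite network and finitely many slots. Let $\omega$ have law $P_s$, and let $\omega^*$ be either empty or an independent configuration with law $P_{s^*}$. The symbols $\mathbb P$ and $\mathbb E$ without subscript refer to their joint law.

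In each slot, join two nodes if an arrow of either configuration runs between them. The resulting components are called *groups*. For a cell $\mathsf c$, let $n(\mathsf c)$ be the number of marks of both configurations in its group. Exploring the group one node at a time bounds $n(\mathsf c)$ by the number of descendants in a Poisson branching process of mean $O_\Delta(a)$. Hence, for small $a$,
$$\mathbb E\,e^{n(\mathsf c)}\le2.$$
Call $\mathsf c$ *$J$-tame* if $\mathbb E[e^{n(\mathsf c)}\mid\omega^*]\le e^J$. This depends only on the block counts of $\omega^*$, and it fails with probability at most $2e^{-J}$.

The *pattern* of $(\omega,\omega^*)$ lists the marks of each group in chronological order. It records the clock and configuration of each mark, but not its time. Two realizations with the same pattern differ by an increasing change of time within each group. Such a change preserves infection paths, the cells they visit, their positions at integer times, and their meetings.

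**Lemma III.3.** *Let $J,\Gamma\ge2$. Let $E$ be determined by the pattern and increasing in $\omega$, and suppose that marks of $\omega$ can be pivotal only in $J$-tame cells. Put $m(s)=\mathbb P(E\mid\omega^*)$. There is $R=R(s,\omega^*)\ge0$ with $\mathbb ER\le(C/J)\,\mathbb Em'(s)$ such that*
$$m(1-m)\le C\,\frac{\log(J\Gamma)}\Gamma\,m'+R$$
*whenever $m\le e^{-\Gamma}$, or all influences given $\omega^*$ are at most $e^{-\Gamma}$.*

*Proof.* See the Appendix.

The *route* of a path with integer starting and ending times lists, slot by slot, the nodes it visits in order. A *path event* asserts that some infection path has its route in a prescribed set. We write $E+u$ for the event $E$ shifted in time by $u$, and put
$$E^j=\bigcup_{u\in\mathbb Z,\ |u|\le j}(E+u).$$

**Lemma III.4.** *Let $E$ be a path event, $L$ a large integer, and $0<p\le1/2$. If $P_s(E)\ge p$, then $P_{s'}(E^L)\ge1/2$ for $s'=s+C\log(1/p)/\sqrt{\log L}$.*

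*Proof.* At the cost of halving $p$, we may keep only finitely many routes. Let $h=\lfloor\sqrt L\rfloor$. The events $E^{j+h}\setminus E^{j-h}$, for $j=h,3h,\ldots\le L-h$, are disjoint, and there are at least $h/3$ of them. Fix $j$ with
$$\int_0^1P_v(E^{j+h}\setminus E^{j-h})\,dv\le3/h.$$
Outside a set of parameters $v$ of measure at most $3h^{-1/2}$, the integrand is at most $h^{-1/2}$. Consider the influences for $E^j$ at such a parameter.

For $|u|\le h$, both $E^j$ and $E^j+u$ lie between $E^{j-h}$ and $E^{j+h}$. By (2) and the Cauchy–Schwarz inequality, $|I_{\mathsf b}-I_{\mathsf b+u}|\le h^{-1/4}$. The block counts are independent, so Bessel's inequality gives $\sum_uI_{\mathsf b+u}^2\le1$. Hence $I_{\mathsf b}\le2h^{-1/4}\le L^{-1/10}$ for every block.

Apply Lemma III.3 with $\omega^*$ empty and $J=\Gamma=\frac1{10}\log L$. For $m(v)=P_v(E^j)$ and large $L$, it gives
$$\frac d{dv}\log\frac m{1-m}\ge\sqrt{\log L}$$
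outside the exceptional set. The derivative is nonnegative everywhere, and integration proves the lemma. ∎

### C. Infection Paths That Avoid a Small Set

Let $T$ be a large integer, and set
$$N=\lfloor e^{(\log T)^{1/5}}\rfloor,\quad\eta=(\log T)^{-1/10},\quad K=(\log T)^3,\quad L=\lfloor T/N^4\rfloor,\quad W=\lfloor T/\sqrt N\rfloor.$$
Our hypothesis at scale $T$ is

$$\mathrm H(s,T):\qquad D\ge T^2\quad\text{and}\quad P_s(\tau_x>T)\ge1/N\ \text{ for every node }x.$$

The next lemma is where connectivity and time reversal enter.

**Lemma III.5.** *Assume $\mathrm H(s,T)$. Let $o$ be a node and $Z$ a set of at most $N$ nodes. With $P_{s+C\eta}$-probability at least $1/2$, some infection path runs from $\{o\}\times\{0,\ldots,3L\}$ to time $T$ and visits $Z$ in at most $T/N$ slots.*

*Proof.* The *cost* of a path is the number of slots in which it visits $Z$.

*Step 1: only certain nodes can hold a path.* Put $p_u(z)=P_s((z,0)\to(z,u))$. Call $z\in Z$ a *trap* if
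$$\sum_{u=1}^Lp_u(z)\ge N^{-20}L.$$
Suppose that $z\in Z$ is not a trap. In a stretch of $L$ slots, let $M$ be the largest number of slots in which a single infection path visits $z$. At least $M^2/2$ pairs of slots $j\le j'$ are then joined by a path from $z$ to $z$.

By (G2), we may forbid recoveries at $z$ in these two slots at the cost of a factor at most $2$. So a given pair is joined with probability at most $2p_{j'-j+1}(z)$. It follows that $M^2$ has mean at most $4N^{-20}L^2$, and $M$ has mean at most $2N^{-10}L$.

Sum over at most $2T/L$ stretches and at most $N$ nodes, and apply Markov's inequality. Outside an event of probability $8N^{-5}$, every infection path in $[0,T]$ visits the non-trap nodes of $Z$ in at most $L$ slots.

*Step 2: coloring the nodes.* Give $x$ the color $\star$ if, with probability at least $1/(2N)$, the infection from $x$ is alive at time $T$ and has infected no trap before then.

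Otherwise, by $\mathrm H(s,T)$, it infects a trap before time $T$ with probability at least $1/(2N)$. Some trap $z$ is then the first one infected, before time $T$, with probability at least $1/(2N^2)$. Give $x$ the color $z$. With conditional probability at least $1/2$, this trap does not recover before the next integer time.

By Step 1, the following therefore holds with probability at least $N^{-3}$. There is a path of cost at most $2L$ from $(x,0)$ which ends in $\{z\}\times\{1,\ldots,T\}$ if $x$ has color $z$, and which has duration $T$ if $x$ has color $\star$.

The color $\star$ does occur. A shortest path with $T^2$ nodes contains at most $N(2T+1)$ nodes within distance $T$ of $Z$. Any other node on it has color $\star$, by (G3).

*Step 3: links.* Let $z$ be a node and $z'$ a trap or $\star$. A *passage* from $(z,k)$ to $z'$ is an infection path that starts at $(z,k)$ and ends at a later integer time. It must end at $z'$ if $z'$ is a trap, and have duration at least $T$ if $z'=\star$. We say that there is a *link of cost $\ell$* from $z$ to $z'$ if, with probability at least $1/2$, a passage of cost at most $\ell$ starts at some $k\in\{0,\ldots,3L\}$.

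Put $\eta'=C\log N/\sqrt{\log T}$. We claim:

> $(*)$ Suppose that, with probability at least $N^{-21}$, a passage of cost at most $\ell$ starts in a given window of at most $T+1$ consecutive integers. Then raising the parameter by $\eta'$ produces a link of cost $\ell$.

Indeed, some subwindow of length $L$ has probability at least $N^{-26}$. Shift it into $[L,2L]$ and apply Lemma III.4.

Let $x$ and $x'$ be neighbors with colors $z\neq\star$ and $z'$. By Step 2 and time reversal, with probability at least $N^{-3}$ a path of cost at most $2L$ runs from $\{z\}\times\{-T,\ldots,-1\}$ to $(x,0)$. With probability at least $c$, we have $(x,0)\to(x',1)$. With probability at least $N^{-3}$, a passage of cost at most $2L$ runs from $(x',1)$ to $z'$.

These events involve disjoint time intervals, so they are independent. By $(*)$, at parameter $s+\eta'$ there is a link of cost $5L$ from $z$ to $z'$. Step 2 and $(*)$ also give such a link from $o$ to its own color.

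Walk through the network from $o$ until the first node of color $\star$, and erase loops from the sequence of colors seen. This gives a chain of at most $N+1$ links of cost $5L$ from $o$ to $\star$. All its intermediate nodes are traps.

*Step 4: merging links.* Suppose that, at some parameter at least $s$, there are links of cost $\ell$ from $z$ to a trap $z'$ and from $z'$ to $z''$.

For an integer $v$, let $U_v$ be the largest integer $u\in[v-3L,v]$ such that a passage of cost at most $\ell$ runs from $(z',u)$ to $z''$, if there is one. The event $\{U_v=u\}$ depends only on marks after time $u$. Its probability has the form $b_{v-u}$, where $\sum_{j=0}^{3L}b_j\ge1/2$ and $b_j=0$ for all other $j$.

Consequently, a passage of cost at most $\ell+L$ runs from the single point $(z',0)$ to $z''$ with probability at least
$$\max_v\sum_{u=1}^Lp_u(z')b_{v-u}\ \ge\ \frac1{4L}\sum_{v=1}^{4L}\sum_{u=1}^Lp_u(z')b_{v-u}\ \ge\ \frac{N^{-20}}8.$$
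The first integer time at which a passage realizing the first link ends is a stopping time. It is finite with probability at least $1/2$. Apply the last bound at that time, and then apply $(*)$. After raising the parameter by $\eta'$, we have a link of cost $2\ell+L$ from $z$ to $z''$.

Now merge the links of the chain in pairs, and repeat. All merges in one round use the same increase of the parameter. After at most $\lceil\log_2(N+1)\rceil$ rounds, one link from $o$ to $\star$ remains. Its cost is at most $12(N+1)L\le T/N$. The total increase of the parameter is at most $C(\log N)^2/\sqrt{\log T}\le C\eta$. Stopping the passage at time $T$ finishes the proof. ∎

Convex duality turns this into a single random path that is unlikely to visit any given cell. Write $X_o=\{o\}\times\{0,\ldots,2W\}$.

**Corollary III.6.** *Assume $\mathrm H(s,T)$, and let $s_1=s+C\eta$ be the parameter in Lemma III.5. For every $o$ there is a randomized rule which, under $P_{s_1}$, selects with probability at least $1/3$ an infection path $\gamma$ from $X_o$ to time $T$, and otherwise selects nothing. The path lies in $\mathcal H_{o,T}$, visits at most $2T$ cells, and visits any given cell with probability at most $8/\sqrt N$.*

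*Proof.* Consider all randomized rules that select, with probability at least $1/3$, a path from $\{o\}\times\{0,\ldots,3L\}$ to time $T$ with at most $T$ jumps. Such a path lies in $\mathcal H_{o,T}$ and visits at most $2T$ cells. Let $\nu(x)$ be the expected number of slots in which it visits $x$. The attainable vectors $\nu$ form a convex set in a finite-dimensional space.

Given a probability vector $\pi$ on $\mathcal H_{o,T}$, apply Lemma III.5 to $Z=\{x:\pi(x)\ge1/N\}$. By (G3), paths with too many jumps exist with probability at most $(3L+1)e^{-T}$. So some rule satisfies
$$\sum_x\pi(x)\nu(x)\le T/N+2T/N.$$
By the separating hyperplane theorem, some rule satisfies $\max_x\nu(x)<4T/N$.

Choose $u$ uniformly in $\{0,\ldots,W-1\}$, apply this rule with time origin $u$, and stop the path at time $T$. It starts in $X_o$, and it visits a given cell with probability at most $4T/(NW)\le8/\sqrt N$. ∎

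### D. From One Random Path to Reliable Survival

We now raise the success probability from $1/3$ to $1-e^{-K}$. The path $\gamma$ has many possible places of first contact with any obstacle that blocks the infection, and each is unlikely. By Lemma III.3, a small increase of the parameter multiplies these small probabilities by a large factor.

**Lemma III.7.** *Assume $\mathrm H(s,T)$. For every node $o$, the $P_{s_1+2\eta}$-probability that no infection path runs from $X_o$ to time $T$ is at most $e^{-K}$.*

*Proof.* It suffices to work in the finite network $\mathcal H_{o,T}$ during $[0,T]$. Let $F$ be the event that there is no such path, and suppose that $P_{s_1+2\eta}(F)>e^{-K}$. Fix $s^*\in[s_1+\eta,s_1+2\eta]$ and put $f=P_{s^*}(F)>e^{-K}$.

Let $\omega^*$ have law $P_{s^*}$. The *obstacle* $\mathcal O$ is the set of space-time points from which an $\omega^*$-path runs to time $T$. Thus $\omega^*\in F$ means that $\mathcal O$ misses $X_o$.

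Let $\omega$ be independent with law $P_u$, and put $J=K^3$. For a cell $\mathsf c$, let $E_{\mathsf c}$ be the event that $\omega^*\in F$ and that some $\omega$-path from $X_o$ has its first point of $\mathcal O$ in $\mathsf c$, having visited only $J$-tame cells up to that point. This event satisfies the assumptions of Lemma III.3. Put
$$m_{\mathsf c}(u)=\mathbb P(E_{\mathsf c}\mid\omega^*),\qquad\Psi(u)=\mathbb E\sum_{\mathsf c}m_{\mathsf c}(u).$$
These functions are nondecreasing in $u$.

*Step 1: contacts are pivotal.* We show that
$$-\frac d{dv}P_v(F)\Big|_{v=s^*}\ge\Psi(s^*).\tag{3}$$
Reveal $\mathcal O$ backward from time $T$. This examines only the recovery marks on $\mathcal O$ and the arrows whose heads lie in $\mathcal O$. Given $\mathcal O$, all other marks are still Poisson with their original rates.

Let $\mathcal A$ be the set of points reached from $X_o$ by paths that avoid $\mathcal O$. These paths involve only unexamined marks. Hence, at $u=s^*$, the pair $(\mathcal O,\mathcal A)$ has the same law whether $\mathcal A$ is computed from $\omega^*$ or from $\omega$.

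On the time line of a node, $\mathcal O$ is a union of intervals, and their positive lower endpoints are recovery marks of $\omega^*$. On $F$, such a mark is pivotal if $\mathcal A$ reaches it from below. Also, adding an arrow from $\mathcal A$ into $\mathcal O$ destroys $F$.

By (2) and the Mecke equation, the left side of (3) is thus at least the expectation, on $F$, of two terms: the number of lower endpoints reached by $\mathcal A$, and the total intensity of arrows from $\mathcal A$ into $\mathcal O$. Compute $\mathcal A$ from $\omega$. This expectation is then the mean number of points at which $\omega$-paths from $X_o$ first enter $\mathcal O$, on the event $\omega^*\in F$. Each event $E_{\mathsf c}$ supplies such a point in $\mathsf c$, which proves (3).

*Step 2: there are many contacts.* We show that
$$\Psi(s_1+\eta)\ge K^2f.\tag{4}$$
Suppose not. Call $\mathsf c$ *light* if $m_{\mathsf c}(s_1+\eta)\le N^{-1/4}$. This is a property of $\omega^*$. The expected number of cells that are not light is at most $N^{1/4}K^2f$. Put
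$$\Phi(u)=\mathbb E\sum_{\mathsf c\text{ light}}m_{\mathsf c}(u).$$

At $u=s_1$, select the path $\gamma$ of Corollary III.6 from $\omega$, independently of $\omega^*$. If it exists, it enters $\mathcal O$ before time $T$. If moreover $\omega^*\in F$ and $\gamma$ visits only light and tame cells, then $E_{\mathsf c}$ occurs for some light $\mathsf c$. Therefore
$$\Phi(s_1)\ge\frac f3-\frac8{\sqrt N}\,N^{1/4}K^2f-4Te^{-J}\ge\frac f4.$$

For $u\in[s_1,s_1+\eta]$, apply Lemma III.3 to each light cell with $\Gamma=\frac14\log N$. Summing and taking expectations gives
$$\Phi\le\frac{\Phi'}{G}+\frac C{K^3}\Psi',\qquad G=\frac{c\,(\log T)^{1/5}}{\log\log T}.$$
So the derivative of $e^{-G(u-s_1)}\Phi(u)$ is at least $-CGK^{-3}\Psi'(u)$. Since (4) is assumed to fail, integration yields
$$e^{-G\eta}\,\Phi(s_1+\eta)\ge\frac f4-\frac{CG}Kf\ge\frac f8.$$
But $G\eta=c(\log T)^{1/10}/\log\log T$ exceeds $\log(8K^2)$ for large $T$. As $\Psi\ge\Phi$, this is a contradiction, and (4) holds.

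By (3) and (4), the derivative of $-\log P_v(F)$ is at least $K^2$ on $[s_1+\eta,s_1+2\eta]$. Hence $P_{s_1+2\eta}(F)\le e^{-\eta K^2}\le e^{-K}$, contrary to our assumption. ∎

Lemma III.7 concerns a node that is seeded repeatedly. The next lemma transfers the estimate to any infection that has already lasted long enough.

**Lemma III.8.** *Assume $\mathrm H(s,T)$. There is $C_1=C_1(\Delta)$ such that, for every $s'\ge s+C_1\eta$ and every finite set $S$,*
$$P_{s'}(T<\tau_S\le e^{K/2})\le e^{-K/2}.$$

*Proof.* Let $s_2=s_1+2\eta$ and $s'\ge s_2+\eta$. Write $\delta$ for the recovery rate under $P_{s_2}$, and put
$$q_v(S)=P_{s_2}(\tau_S\le v),\qquad\psi_v(S)=\delta\sum_{x\in S}\big(q_v(S\setminus\{x\})-q_v(S)\big).$$
Let $\mathcal L'$ be the generator at $s'$. Passing from $s_2$ to $s'$ raises the infection rates and multiplies the recovery rate by at most $1-\eta/2$. Since $q_v$ is decreasing in $S$, the backward equation gives
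$$\mathcal L'q_v\le\partial_vq_v-\tfrac\eta2\,\psi_v.\tag{5}$$

Under $P_{s_2}$, let $\zeta_v$ be the set of nodes $x$ such that a path runs from $(x,-v)$ to time $0$. Then
$$q_v(S)=P_{s_2}(\zeta_v\cap S=\emptyset),\qquad\psi_v(S)=\delta\,P_{s_2}(|\zeta_v\cap S|=1).$$
Thus $\psi_v(S)$ is the mean rate at which $\zeta_v\cap S$ becomes empty as $v$ increases.

Let $S\neq\emptyset$ and $2W\le v\le T$. If $\zeta_v\cap S$ is empty, then either the intersection became empty during $[v-2W,v]$, or it was empty throughout. By Lemma III.7, the second alternative has probability at most $e^{-K}$. Hence
$$q_v(S)\le e^{-K}+\int_{v-2W}^v\psi_u(S)\,du.\tag{6}$$

Put $Q_v=\frac1{2W}\int_{v-2W}^vq_u\,du$, so that $Q_v\le q_v$, and let $\kappa=\eta/(4W)$. Averaging (5) and using (6), we find that on nonempty sets
$$\mathcal L'Q_v\le\partial_vQ_v-\kappa\,(Q_v-e^{-K}).$$
Let $y(t)$ be the $P_{s'}$-expectation of $Q_{T-t}(\xi^S_t)\,1\{\xi_t^S\neq\emptyset\}$. By Dynkin's formula, $y'\le-\kappa y+\kappa e^{-K}$. Since $\kappa T/4\ge\eta\sqrt N/16\ge K$, we get $y(T/4)\le2e^{-K}$.

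Now $Q_{3T/4}\ge q_{T/2}$, and $q_{T/2}$ bounds the $P_{s'}$-probability of extinction within time $T/2$. So, for every $S$,
$$P_{s'}(T/4<\tau_S\le3T/4)\le2e^{-K}.$$
Apply this at the times $0,T/2,T,\ldots$ by the Markov property. At most $1+2e^{K/2}/T$ terms are needed, and their sum is at most $e^{-K/2}$. ∎

### E. Survival Above the Local Thresholds

Iterating Lemma III.8 gives a finite-size criterion.

**Theorem III.9.** *There is $C_2=C_2(\Delta)$ such that the following holds for large $r$. Let $\mathcal H\in\mathfrak N_\Delta$ have diameter $D\ge r$, and let $\lambda\in[1/(2\Delta),3\Delta]$. Suppose that, for some $\lambda_0\le\lambda-C_2(\log r)^{-1/10}$,*
$$\mathbb P_{\lambda_0}(\tau_x>\sqrt r)\ge1/\log r\qquad\text{for every node }x.$$
*Then, for every node $i$,*
$$\mathbb P_\lambda\big(\sqrt r<\tau_i<\infty,\ \tau_i\le D^{\log D}\big)\le r^{-\log r}.$$

*Proof.* Let $T_0=\lfloor\sqrt r\rfloor$ and $T_{j+1}=\min\{T_j^2,\lfloor\sqrt D\rfloor\}$. If $D<\infty$, stop when the sequence reaches $\lfloor\sqrt D\rfloor$. Write $N_j,\eta_j,K_j$ for the quantities associated with $T_j$. For large $r$,
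$$\sum_j\eta_j\le C(\log r)^{-1/10},\qquad\sum_je^{-K_j/2}\le r^{-\log r}.$$
Put $u_0=1-C_1\sum_j\eta_j$ and $u_{j+1}=u_j+C_1\eta_j$.

Under $P_{u_0}$ we see a slowed-down SIS process with rate $\lambda e^{2(u_0-1)}$. This rate is at least $\lambda_0$ if $C_2$ is large. Hence $P_{u_0}(\tau_x>T_0)\ge1/\log r\ge1/N_0$.

Since $T_{j+1}\le e^{K_j/2}$, Lemma III.8 and induction give, for every $j$ and $x$,
$$P_{u_j}(\tau_x>T_j)\ge\frac1{\log r}-\sum_{k<j}e^{-K_k/2}\ge\frac1{2\log r}\ge\frac1{N_j}.$$
So $\mathrm H(u_j,T_j)$ holds at every scale. Apply Lemma III.8 once more at each scale, now with $s'=1$. Under $P_1$, the time $\tau_i$ lies in one of the intervals $(T_j,e^{K_j/2}]$ with probability at most $r^{-\log r}$.

To return to the original time unit, multiply these intervals by $a$. They then cover $(\sqrt r,\infty)$ if $D=\infty$, and $(\sqrt r,D^{\log D}]$ otherwise. ∎

*Proof of Theorem III.1(b) and (c).* Choose $C_0\ge\max\{C_2(\Delta),C_2(8\Delta+1)\}$ and put $\lambda_0=\lambda-\varepsilon_r$. Then $\lambda_0\ge\overline\lambda_r\ge1/(2\Delta)$, and for every $x$,
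$$\mathbb P_{\lambda_0}(\tau_x>\sqrt r)\ge\vartheta_{x,r}(\lambda_0)\ge1/\log r.$$
Theorem III.9 and (1) give (b) and the second assertion of (c).

For the first assertion of (c), join $j$ to the root of an infinite $8\Delta$-ary tree, giving all new edges weight $1$. The enlarged network belongs to $\mathfrak N_{8\Delta+1}$. Its old nodes satisfy the hypothesis of Theorem III.9 by monotonicity.

At rate $\lambda_0$, a tree node infects on average at least $8\Delta/(2\Delta+1)>1$ children before recovering. By comparison with a branching process, the infection from any tree node survives with probability at least $c\ge1/\log r$. So the new nodes satisfy the hypothesis too.

By Theorem III.9, the infection from $i$ survives forever in the enlarged network with probability at least $\vartheta_{i,r}(\lambda)-r^{-\log r}$. Since $\mathcal H$ is finite, a surviving infection almost surely reaches $j$. Until it does, it coincides with the process on $\mathcal H$. ∎

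To summarize, the interval is obtained in two steps. First compute $\lambda_{i,r}$ from the finite Markov chain on each egonet. Then take the infimum and supremum of these values and widen the range by $\varepsilon_r$. Neither the number of nodes nor the way in which the egonets overlap is needed.

## IV. Examples

The first two examples concern networks whose egonets all agree. The last two show the limits of what egonets can determine. All networks here have unit weights.

**Example IV.1 (Networks with a common egonet).** Let $\mathcal G$ be an infinite connected vertex-transitive graph of degree at most $\Delta$, and let $r\ge r_0$. Let $\mathcal H$ be any infinite connected network all of whose radius-$r$ egonets are isomorphic to that of $\mathcal G$. Corollary III.2 gives
$$|\lambda_c(\mathcal H)-\lambda_c(\mathcal G)|\le2\varepsilon_r.$$
The network $\mathcal H$ need not have any nontrivial automorphism. The special case of transitive $\mathcal H$ is the contact-process analogue of the locality theorem in [13].

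**Example IV.2 (Regular networks without short cycles).** Let $d\ge3$, and let $\lambda^*$ be the threshold of the $d$-regular tree. Take any sequence of finite connected $d$-regular graphs whose girth tends to infinity. They may have arbitrarily severe bottlenecks.

For $\lambda<\lambda^*$, the expected number of infected nodes eventually decays at an exponential rate that is uniform along the sequence. For $\lambda>\lambda^*$, an infection from any node reaches any prescribed node with probability at least $\theta(\lambda)-o(1)$, where $\theta$ is the survival probability on the tree. Both claims follow from Theorem III.1 with $\Delta\ge\max\{d,\lambda\}$, together with (1) and Corollary III.2.

**Example IV.3 (An interval is unavoidable).** Let $d\ge4$, and attach a ray to the root of a $d$-ary tree of height $10r$. For $\lambda<1/2$, the mean number of infected nodes on the ray stays bounded even if the tree is kept infected. The infection therefore dies out, so $\lambda_c\ge1/2$.

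Now replace one subtree rooted at depth $5r$ by an infinite $d$-ary tree. The set of radius-$r$ egonets is unchanged, but a branching comparison gives $\lambda_c\le1/(d-1)$. More refined constructions of this kind appear in [20].

**Example IV.4 (Links must be two-way).** On $\mathbb Z$, make every $(4r)$-th edge one-way, with alternating directions. Every node is an endpoint of a two-way path of length $r$. So, for large $r$, every node passes the test of Definition III.1 at $\lambda=3$. Yet an infection can reach only finitely many nodes, and it dies out at every rate.

## V. Conclusions

On connected undirected networks with bounded degrees and with weights bounded above and below, egonets of a fixed radius certify both extinction and survival of the stochastic SIS process. The margin required tends to zero with the radius, uniformly over all such networks. Above the resulting interval, the egonets of an infinite network also determine each node's steady-state infection probability, with error at most $r^{-\log r}$ for rates up to $3\Delta$.

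The result has three limitations. The survival criterion must hold at every node, so it does not treat networks in which only most egonets pass the test. On finite networks we prove persistence for a time superpolynomial in the diameter, and we do not prove persistence for a time exponential in the number of nodes. Finally, the constants and the exponent $1/10$ have not been optimized, and the guarantee does not apply at the small radii used in the experiments of [1].

## Appendix: Proof of Lemma III.3

We use the following consequence of Talagrand's inequality [16, Theorem 1.5]. Let $\varphi$ be a $[0,1]$-valued function of independent fair bits, not necessarily monotone. Let $\iota_d$ be the mean absolute change of $\varphi$ when bit $d$ is flipped. Then
$$\operatorname{Var}\varphi\le C\sum_d\frac{\iota_d}{\log(e/\iota_d)}.\tag{7}$$
This extends from finitely to countably many bits by martingale convergence, because averaging out some bits does not increase any $\iota_d$.

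Fix $\omega^*$. Until the last paragraph, $\mathsf P$ and $\mathsf E$ denote probability and expectation given $\omega^*$.

*Encoding.* For a block $\mathsf b$ of $\omega$, put $\pi_k=\mathsf P(n_{\mathsf b}\ge k)$. Generate $n_{\mathsf b}=\#\{k\ge1:Y<\pi_k\}$ from a uniform variable $Y$. Place the marks at the first $n_{\mathsf b}$ terms of a sequence of independent uniform times in the slot. The binary digits of all these variables are independent fair bits, and we apply (7) to $\varphi=1_E$.

To each bit $d$ of block $\mathsf b$ we will attach an event $A_d$ with
$$\iota_d\le C\,\mathsf P(A_d)\quad\text{and}\quad\mathsf P(A_d)\le I_{\mathsf b}.$$
Bits with $\mathsf P(A_d)=0$ can be ignored. Since also $\iota_d\le2m$, either assumption of the lemma gives $\iota_d\le Ce^{-\Gamma}$. Therefore
$$\log(e/\iota_d)\ge c\Lambda_d,\qquad\text{where }\Lambda_d=\Gamma+\log\frac1{\mathsf P(A_d)}.\tag{8}$$

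*Digits of the counts.* Given all variables except $Y$, the indicator $1_E$ is monotone in $n_{\mathsf b}$. It is either constant or switches between $k-1$ and $k$ marks for a unique $k\ge1$.

In the second case, flipping the $j$-th digit of $Y$ changes it with probability at most $2\min\{\pi_k,2^{-j}\}$. The sum over $j$ is at most $C\pi_k\log(e/\pi_k)$. The rates are bounded above and below, so $\pi_k\le C\,\mathsf P(n_{\mathsf b}=k)$ and $\log(e/\pi_k)\le Ck\log(ek)$.

For all digits of $Y$, let $A_d=A$ be the event that the last listed mark of the block is pivotal, and write $\Lambda_d=\Lambda$. The preceding bounds give
$$\iota_d\le C\,\mathsf P(A),\qquad\sum_d\iota_d\le C\,\mathsf E[n_{\mathsf b}\log(en_{\mathsf b});A].$$
The listed marks are exchangeable, so $\mathsf P(A)\le\mathsf E[n_{\mathsf b};A]=I_{\mathsf b}$. Split the last expectation according to whether $n_{\mathsf b}\le\Lambda$. The Poisson tail and the inequality $e^{-\Lambda}\le\mathsf P(A)$ give
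$$\sum_d\iota_d\le CI_{\mathsf b}\log(e\Lambda)+Ce^{-\Lambda}\le CI_{\mathsf b}\log(e\Lambda).$$
By (8), (2) and $\Lambda\ge\Gamma$, the digits of all the counts contribute at most $Cm'\log(e\Gamma)/\Gamma$ to (7).

*Digits of the times.* For a mark $z$, let $n(z)$ be the number of marks in its group. Let $g(z)$ be its distance in time to the nearest other mark of the group, or $1$ if there is none.

Let $d$ be the $j$-th digit of the time of $z$. Flipping it moves $z$ by $2^{-j}$ within its slot, which can change the pattern only if $g(z)\le2^{-j}$. If the flip changes $1_E$, then $z$ is pivotal either before or after it. Hence $\iota_d\le2\mathsf P(A_d)$, where
$$A_d=\{z\text{ is present and pivotal, and }g(z)\le2^{-j}\}.$$

If $\mathsf P(A_d)>0$, the cell of $z$ is tame. Jensen's inequality then gives
$$\mathsf E[n(z)\mid A_d]\le J+\log\frac1{\mathsf P(A_d)},$$
so $\mathsf E[\Gamma+n(z)/J\mid A_d]\le2\Lambda_d$. A second application of Jensen's inequality yields
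$$\frac{\mathsf P(A_d)}{\Lambda_d}\le2\,\mathsf E\Big[\frac{1_{A_d}}{\Gamma+n(z)/J}\Big].$$
Summing over $j$ and over the marks, the digits of the times contribute at most
$$C\,\mathsf E\sum_{z\text{ pivotal}}\frac{\log(1/g(z))}{\Gamma+n(z)/J}\tag{9}$$
to (7).

We now use the two elementary bounds
$$\log\frac1g\le\log(Jn)+\log^+\frac1{Jng},\qquad\log(Jn)\le\log(J^2\Gamma)+\frac n{J\Gamma}.$$
They show that (9) is at most $Cm'\log(J\Gamma)/\Gamma+R$, where
$$R=C\,\mathsf E\sum_{z\text{ pivotal}}\log^+\frac1{Jn(z)g(z)}.$$

*The remainder.* Finally, average over $\omega^*$ as well, and condition on the pattern. The pattern determines the numbers $n(z)$ and which marks are pivotal. Given the pattern, the times in a group with $n$ marks are the order statistics of $n$ independent uniform variables. Hence $g(z)\le v$ has conditional probability at most $2n(z)v$, and
$$\mathbb E\Big[\log^+\frac1{Jn(z)g(z)}\ \Big|\ \text{pattern}\Big]\le\int_0^\infty\frac{2e^{-t}}J\,dt=\frac2J.$$
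By (2), $\mathbb ER\le(C/J)\,\mathbb Em'$. ∎

## References

[1] V. M. Preciado, M. Draief and A. Jadbabaie, "Structural analysis of viral spreading processes in social and communication networks using egonets," arXiv:1209.0341, 2012.

[2] A. Ganesh, L. Massoulié and D. Towsley, "The effect of network topology on the spread of epidemics," *Proc. IEEE INFOCOM*, 2005.

[3] T. M. Liggett, *Stochastic Interacting Systems: Contact, Voter and Exclusion Processes*. Springer, 1999.

[4] R. Holley and T. M. Liggett, "The survival of contact processes," *Ann. Probab.*, vol. 6, 1978.

[5] E. Andjel, J. Miller and E. Pardoux, "Survival of a single mutant in one dimension," *Electron. J. Probab.*, vol. 15, 2010, Corollary 2.5.

[6] C. Bezuidenhout and G. Grimmett, "The critical contact process dies out," *Ann. Probab.*, vol. 18, 1990.

[7] M. Aizenman and P. Jung, "On the critical behavior at the lower phase transition of the contact process," *ALEA*, vol. 3, 2007.

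[8] S. Lalley and W. Su, "Contact processes on random regular graphs," *Ann. Appl. Probab.*, vol. 27, 2017.

[9] J.-C. Mourrat and D. Valesin, "Phase transition of the contact process on random regular graphs," *Electron. J. Probab.*, vol. 21, 2016.

[10] D. Nam, O. Nguyen and A. Sly, "Critical value asymptotics for the contact process on random graphs," *Trans. Amer. Math. Soc.*, vol. 375, 2022.

[11] B. Jahnel, L. Lüchtrath and C. Mönch, "Phase transitions for contact processes on sparse random graphs via metastability and local limits," arXiv:2505.22471, 2025.

[12] T. Mountford, J.-C. Mourrat, D. Valesin and Q. Yao, "Exponential extinction time of the contact process on finite graphs," *Stochastic Process. Appl.*, vol. 126, 2016.

[13] P. Easo and T. Hutchcroft, "The critical percolation probability is local," arXiv:2310.10983, 2023.

[14] H. Duminil-Copin and V. Tassion, "A new proof of the sharpness of the phase transition for Bernoulli percolation and the Ising model," *Comm. Math. Phys.*, vol. 343, 2016.

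[15] S. Diskin, P. Easo, R. Ramanan Radhakrishnan, B. Sudakov and V. Tassion, "Supercritical sharpness of percolation," arXiv:2603.03257, 2026.

[16] M. Talagrand, "On Russo's approximate zero-one law," *Ann. Probab.*, vol. 22, 1994.

[17] E. Friedgut and G. Kalai, "Every monotone graph property has a sharp threshold," *Proc. Amer. Math. Soc.*, vol. 124, 1996.

[18] J. van den Berg, "Sharpness of the percolation transition in the two-dimensional contact process," *Ann. Appl. Probab.*, vol. 21, 2011.

[19] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[20] S. A. Bethuelsen, G. Baptista da Silva and D. Valesin, "Graph constructions for the contact process with a prescribed critical rate," arXiv:2005.00420, 2020.
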